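\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Mc}{\mathtt{M}_1^{\mathrm{c}}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\bd}{\partial\mathtt{M}_1}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ebd}{\mathcal{E}_1^{\mathrm{bd}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\grow}{\mathrm{GROW}}
\newcommand{\mmreg}{\mathrm{mmreg}}
\newcommand{\mmred}{\mathrm{mmred}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Growth-Optimal E-Variables for Surrounding Alternatives in Every Dimension, and a Sharp Csisz\'ar-Sanov-Chernoff Theorem}
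\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test a simple null in a $d$-dimensional exponential family, with $n$ observations, against a set of means $\M_1$ that surrounds it. For $d=1$, Gr\"unwald, Hao and Balsubramani proved that the growth-optimal (GROW) e-variable is a Bayes factor with a prior on the boundary of $\M_1$. They left $d>1$ open. We prove the statement for every $d$ and every boundary whose distance to the null lies between $r$ and $R$, provided that $r^2\geq C\min\{R/n,\,R^3+R^2/n\}$. A family in dimension two shows that the statement can fail otherwise, and that the condition is optimal up to the constant at all scales. We also sharpen their Csisz\'ar-Sanov-Chernoff bound: the null probability that the sample mean falls in $\M_1$ is at most a constant times $e^{-G}/\sqrt{1+G}$, where $G$ is the optimal growth rate. This is the exact order whenever the complement of $\M_1$ is convex.
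\end{abstract}

\section{Introduction}
An e-variable is a nonnegative statistic with expectation at most $1$ under the null hypothesis. Against a composite alternative, a canonical choice is the \emph{GROW} e-variable, which maximizes the worst-case expected logarithm \citep{GHK}. \citet{GHB}, henceforth GHB, study it for alternatives that \emph{surround} a simple null. These arise when one tests against all effects beyond some minimal size.

GHB prove two theorems for this setting. By their Theorem~3, the GROW e-variable in a one-dimensional exponential family is a Bayes factor whose prior sits on the two boundary points of the alternative. They regard a multivariate version as plausible under regularity conditions, and pose it as an open problem. Their Theorem~4 is a \emph{Csisz\'ar-Sanov-Chernoff} (CSC) inequality. It bounds the null probability that the sample mean lands in the alternative in terms of a minimax regret. In this paper we extend the first theorem to all dimensions under an optimal condition, and we give the second its exact order.

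Let $X,X_1,\dots,X_n$ be i.i.d.\ vectors in $\reals^d$, and put $T=\sum_{i=1}^nX_i$ and $Y=T/n$. Under the null $P_0$, the vector $X$ has mean $0$, a nonsingular covariance matrix, and a moment generating function that is finite near $0$. It generates an exponential family $\{\bar P_\mu:\mu\in\M\}$, indexed by an open set $\M$ of means (Section~\ref{sec:exp}). We fix a compact set $\B\subset\M$ with $0$ in its interior, and impose the following throughout.

\paragraph{Condition SUR:} The set $\M_1\subset\reals^d$ is closed, and its complement satisfies $0\in\Mc\subset\B$.

\medskip\noindent
The complement need not be smooth, convex or star-shaped. With $\bd$ denoting the boundary, we write
\[
r=\min_{\mu\in\bd}|\mu|,\qquad R=\max_{\mu\in\bd}|\mu|,\qquad \underline D=\min_{\mu\in\bd}D(\bar P_\mu\|P_0).
\]
We consider three alternatives $\Ebd\subset\cE_1\subset\cP_1$. The first two consist of the laws of $Y$ under $\bar P_\mu$, for $\mu\in\bd$ and for $\mu\in\M_1\cap\M$ respectively. The third consists of all laws on the support of $Y$ with mean in $\M_1$. We say that the \emph{boundary principle} holds if $\cE_1$ and $\Ebd$ have the same GROW e-variable and the same optimal growth rate.

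In Section~\ref{sec:grow} we show (Theorem~\ref{thm:main}) that the boundary principle holds whenever
\begin{equation}\label{eq:threshold}
r^2\ \geq\ C\,\Delta_n(R),\qquad\text{where}\quad \Delta_n(R):=\min\Big\{\frac Rn,\ R^3+\frac{R^2}{n}\Big\}
\end{equation}
and $C$ depends only on $P_0$ and $\B$. The conclusion is an exact identity at sample size $n$. For Kullback-Leibler (KL) balls, one sample size suffices for all radii. In contrast to the case $d=1$, some condition is necessary. Theorem~\ref{thm:fail} gives a single family in the plane in which the principle fails with $r^2$ of order $\Delta_n(R)$, for every $n$ and at every small scale $R$.

In Section~\ref{sec:csc} we determine the optimal growth rate $G$ up to an additive constant, for every shape of $\M_1$, and prove (Theorem~\ref{thm:csc}) that
\[
P_0(Y\in\M_1)\leq \frac{C\,e^{-G}}{\sqrt{1+G}},
\]
with a matching lower bound for convex $\Mc$. For a fixed $\M_1$, this improves GHB's bound $\exp(\mmreg_n-n\underline D)$ by a factor of order at least $\sqrt n$. Section~\ref{sec:proof} proves the lemma on which Theorem~\ref{thm:main} rests, and Section~\ref{sec:discuss} lists what remains open.

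Since GHB, \citet{RLRR} have established strong duality for the GROW criterion in great generality, and \citet{AC} have found the GROW e-variables for the mean of a bounded scalar. Duality expresses the growth rate as a smallest divergence between convex hulls. It does not say where the least favourable prior lives, and we know of no earlier answer to GHB's question for general multivariate families. \citet{Bal} gives an exact decomposition of log-probabilities of nonconvex deviation events, in terms of the law of the sample conditioned on the event. The classical large deviation results closest to ours are discussed after Theorem~\ref{thm:csc}.

\subsection{The Exponential Family and Our Constants}\label{sec:exp}
Let $\psi(\theta)=\log\E_0[e^{\theta\cdot X}]$, and let $\Theta$ be the interior of the set where $\psi$ is finite. The gradient $\nabla\psi$ is a diffeomorphism from $\Theta$ onto an open set $\M$; we call its inverse $\theta(\mu)$. The distribution $\bar P_\mu$ has $P_0$-density $\bar p_\mu(x)=\exp\{\theta(\mu)\cdot x-\psi(\theta(\mu))\}$, mean $\mu$, and covariance matrix $V(\mu)$. We write $\E_\mu$ for expectation under i.i.d.\ sampling from $\bar P_\mu$. The convex conjugate $I$ of $\psi$ satisfies $I(\mu)=D(\bar P_\mu\|P_0)$ on $\M$. See \citet{Brown} for these facts and for differentiation under the integral sign.

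The letters $c,C$ denote positive constants that may change from line to line. \emph{These constants, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $P_0$ and $\B$}, never on $n$ or $\M_1$. The convex hull of $\theta(\B)$ is a compact subset of $\Theta$. Hence, for $\mu,\nu\in\B$, the eigenvalues of $V(\mu)$ lie in $[c,C]$, we have $\E_\mu[e^{c|X|}]\leq C$, and
\begin{equation}\label{eq:basic}
|\theta(\mu)-\theta(\nu)|\asymp|\mu-\nu|,\qquad D(\bar P_\mu\|\bar P_\nu)\asymp|\mu-\nu|^2,\qquad \psi(\theta(\mu))\asymp|\mu|^2 .
\end{equation}
The same is true on a compact neighbourhood of $\B$.

\subsection{Background on GROW and Bayes Mixtures}
For an alternative $\cH_1$, define
\[
\grow_n(\cH_1)=\sup_S\inf_{P\in\cH_1}\E_P[\log S],
\]
where $S$ ranges over the e-variables that are functions of $Y$. An expectation whose negative part is infinite counts as $-\infty$. A prior $W$ on $\M$ gives the e-variable
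\[
S_W=e^{g_W(T)},\qquad g_W(t)=\log\int e^{\theta(\mu)\cdot t-n\psi(\theta(\mu))}\,W(d\mu).
\]
We write $f_W(\mu)=\E_\mu[\log S_W]$ for its growth rate at $\mu$, and $D_n(W)=\E_0[S_W\log S_W]$ for the KL divergence from the Bayes marginal to the null. If $W$ has compact support, then $g_W$ is smooth, convex and Lipschitz, $f_W$ is smooth, and $D_n(W)=\int f_W\,dW$. The next statement is known \citep{Csiszar75,Topsoe,GHK}. We include the argument in the form we need.

\begin{proposition}\label{prop:dual}{\bf [Duality]}
(i) If $D_n(W)<\infty$, then every e-variable $S$ satisfies $\int\E_\mu[\log S]\,W(d\mu)\leq D_n(W)$, with equality only if $S=S_W$ almost surely.

(ii) Among the priors on a compact set $\mathtt A\subset\M$, some $W^*$ minimizes $D_n$. Any such $W^*$ satisfies $f_{W^*}\geq D_n(W^*)$ on $\mathtt A$. Thus $S_{W^*}$ is the a.s.\ unique GROW e-variable against $\{\bar P_\mu:\mu\in\mathtt A\}$, and its growth rate is $D_n(W^*)$.
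\end{proposition}
\begin{proof}
For (i), integrate $\log S\leq\log S_W+S/S_W-1$ under the Bayes marginal. For (ii), the priors on $\mathtt A$ form a weakly compact set, on which $D_n$ is lower semicontinuous by Fatou's lemma. By \citet[Theorem 2.2]{Csiszar75}, a minimizer $P^*$ of $D(\cdot\|Q)$ over a convex set, with finite divergence, satisfies $D(P\|Q)\geq D(P\|P^*)+D(P^*\|Q)$ for all $P$ in that set. Applied to the set of Bayes marginals, this gives $f_{W^*}\geq D_n(W^*)$ on $\mathtt A$. The rest follows from (i).
\end{proof}

\section{GROW for Surrounding $\M_1$}\label{sec:grow}

\subsection{The Boundary Principle for General $d$}
Call $\nu\in\M_1$ \emph{visible} if it is the only point of $\M_1$ on the segment from $0$ to $\nu$. Visible points belong to $\bd$.

\begin{theorem}\label{thm:main}{\bf [The GROW prior lives on the boundary]}
There is a constant $C$, depending only on $P_0$ and $\B$, with the following property. Let $\M_1$ satisfy Condition SUR, and suppose that $r^2\geq C\Delta_n(R)$. Let $W^*$ minimize $D_n$ among the priors on $\bd$. Then $S_{W^*}$ is the a.s.\ unique GROW e-variable against both $\cE_1$ and $\Ebd$, and
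\[
\grow_n(\cE_1)=\grow_n(\Ebd)=D_n(W^*).
\]
The prior $W^*$ also minimizes $D_n$ among all priors on $\M_1\cap\M$. Every point $\mu$ in the support of any such minimizer is visible and satisfies $\E_\mu[\log S_{W^*}]=D_n(W^*)$.
\end{theorem}

Two simpler conditions imply \eqref{eq:threshold}, after a change of constant. Since $R$ is bounded and $\underline D\asymp r^2$, it is enough that $n\underline D\geq C$. Since $\Delta_n(R)\leq 2R^2/\sqrt n$, it is also enough that
\begin{equation}\label{eq:ratio}
n\geq C\,(R/r)^4,
\end{equation}
however small $\Mc$ may be.

The theorem follows from the next lemma, which we prove in Section~\ref{sec:proof}. It takes the place of GHB's Lemma~1. It applies to every boundary mixture with nonnegative growth on the boundary, whether optimal or not.

\begin{lemma}\label{lem:ray}{\bf [Growth along rays]}
Suppose that $r^2\geq C\Delta_n(R)$, with $C$ large enough. Let $W$ be a prior on $\bd$ such that $f_W\geq0$ on $\bd$. Then $f_W(\lambda\nu)>f_W(\nu)$ for all $\nu\in\bd$ and $\lambda>1$ with $\lambda\nu\in\M$.
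\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G=D_n(W^*)\geq0$. By Proposition~\ref{prop:dual}(ii), $f_{W^*}\geq G$ on $\bd$. Each $\mu\in\M_1\cap\M$ equals $\lambda\nu$ for a visible $\nu$ and some $\lambda\geq1$. By Lemma~\ref{lem:ray}, $f_{W^*}(\mu)\geq G$, with strict inequality unless $\mu$ is visible. So $S_{W^*}$ has growth rate at least $G$ against $\cE_1$. No other e-variable achieves this, even against the smaller set $\Ebd$.

Now let $W$ be a prior on $\M_1\cap\M$ with $D_n(W)<\infty$. Proposition~\ref{prop:dual}(i) gives $D_n(W)\geq\int f_{W^*}\,dW\geq G$. If $D_n(W)=G$, then the continuous function $f_{W^*}$ equals $G$ on the support of $W$. That support therefore consists of visible points.
\end{proof}

\subsection{The Condition Cannot Be Weakened}
We begin with the Gamma family, which GHB use in their illustrations. At $n=1$ it violates the boundary principle even for KL balls.

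\begin{example}\label{ex:gamma}{\bf [Gamma Example]}
Let $\xi$ be standard exponential under $P_0$, and let $X$ be $(\log\xi,\xi)$ minus its mean. Let $n=1$ and $\Mc=\{I<D\}$, with $D$ small. The identity
\[
e^{-x}=\sum_{j\geq0}2^{-j-1}\cdot\frac{2^{j+1}x^je^{-2x}}{j!}
\]
writes $P_0$ as a mixture of the Gamma laws with natural parameters $(j,-1)$. These all lie outside a small KL ball, so $\grow_1(\cE_1)=0$ by Proposition~\ref{prop:dual}(i).

On the other hand, the six monomials of degree at most two in $X$ are linearly independent in $L^2(P_0)$. Hence there is a bounded $\varphi=\varphi(X)$ with $\E_0[\varphi]=0$, $\E_0[\varphi X]=0$ and $\E_0[\varphi XX^\top]=\Id$. Then $\E_\mu[\varphi]=|\theta(\mu)|^2/2+O(|\mu|^3)$, which has a positive minimum on $\bd$ if $D$ is small. The e-variable $1+\epsilon\varphi$, with $\epsilon>0$ small, shows that $\grow_1(\Ebd)>0$.
\end{example}

The next theorem shows that failure occurs at every sample size, up to the threshold \eqref{eq:threshold}.

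\begin{theorem}\label{thm:fail}{\bf [Optimality of the threshold]}
Let $P_0$ give mass $5/8$ to the origin of $\reals^2$, and mass $1/16$ to each of the six points $(\pm1,\pm1)$, $(0,\pm2)$. Let $\B$ be the closed disc of radius $1/2$ around $0$. There is a $c>0$ such that, for all $n\geq1$ and $0<s\leq c$, the strict inequality
\begin{equation}\label{eq:fail}
\grow_n(\cE_1)<\grow_n(\Ebd)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for $\Mc=(-x,x)\times(-s,s)$, whenever $x>0$ and $nx^2\leq cs^2$;
\item[(b)] for some $\M_1$ that satisfies Condition SUR, has a connected complement, and has $R\asymp s$ and $r^2\asymp\Delta_n(R)$.
\end{enumerate}
\end{theorem}

Taking $s\asymp n^{-1/2}$ in (b) shows that the exponent $4$ in \eqref{eq:ratio} is optimal as well.

\begin{proof}
\emph{A criterion.} It suffices to find a prior $W$ on $\bd$, a number $G$ and a point $\mu^\circ\in\M_1\cap\M$ such that
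\begin{equation}\label{eq:criterion}
f_W=G\ \text{ on the support of }W,\qquad f_W\geq G\ \text{ on }\bd,\qquad f_W(\mu^\circ)<G.
\end{equation}
Indeed, then $D_n(W)=G$, so by Proposition~\ref{prop:dual}(i), $S_W$ is the only e-variable with growth rate at least $G$ on $\bd$. The optimal growth rate on the compact set $\bd\cup\{\mu^\circ\}$ is attained, and is therefore below $G$. In checking \eqref{eq:criterion} we may add a constant to $f_W$.

\emph{The family.} Write $X=(U,Z)$ and $T=(T_U,T_Z)$. Under $P_0$, the variances of $U$ and $Z$ are $1/4$ and $3/4$. The set $\M$ is an open hexagon, and $\bar P_{(0,\mu_2)}$ tends to the point mass at $(0,2)$ as $\mu_2\uparrow2$. The functions $q(\mu)=\E_\mu[U^2]$ and $\mathrm{Var}_\mu(Z)$ are smooth and even in each coordinate. So they equal $1/4+O(|\mu|^2)$ and $3/4+O(|\mu|^2)$. Since $\mathrm{Cov}_0(U^2,Z^2)=1/16>0$, the second derivative of $q$ in $\mu_2$ is positive at $0$. Thus, near $0$,
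\begin{equation}\label{eq:q}
q(\mu)\geq q(\mu_1,0)+c\mu_2^2 .
\end{equation}
For $\epsilon>0$ put $F(\mu)=\E_\mu[\log\cosh(\epsilon T_U)]$ and $\rho=n\epsilon^2$. From $\log\cosh y=y^2/2+O(y^4)$ we get
\begin{equation}\label{eq:F}
F(\mu)=\frac\rho2\big(q(\mu)+(n-1)\mu_1^2\big)+O(\rho^2)\qquad\text{if } n\mu_1^2\leq1 .
\end{equation}
On $\{-1,0,1\}$, the function $u\mapsto\log\cosh(\epsilon(t+u))$ agrees with a quadratic polynomial. Its linear coefficient lies in $[-\epsilon,\epsilon]$ and its leading coefficient in $[0,\epsilon^2/2]$. Changing the law of one observation at a time therefore gives, for all $\mu,\mu'\in\M$,
\begin{equation}\label{eq:swap}
F(\mu)-F(\mu')=nk_1(\mu_1-\mu_1')+nk_2\big(q(\mu)-q(\mu')\big)
\end{equation}
for some $|k_1|\leq\epsilon$ and $0\leq k_2\leq\epsilon^2/2$.

\emph{Part (a).} Let $W$ be uniform on the two means $(\pm x,0)$. Their natural parameters are $(\pm\epsilon,0)$ with $\epsilon\asymp x$, and $f_W$ equals $F$ up to a constant. On the vertical sides of the rectangle, $F\geq F(x,0)=F(-x,0)$ by \eqref{eq:q} and \eqref{eq:swap}. On the horizontal sides, \eqref{eq:q} and \eqref{eq:F} give
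\[
F(\mu)-F(x,0)\geq\rho\,(cs^2-Cnx^2),
\]
which is positive if $nx^2/s^2$ is small. Finally, $F(0,\mu_2)\to0<F(x,0)$ as $\mu_2\uparrow2$. This verifies \eqref{eq:criterion}.

\emph{Part (b).} If $ns$ is bounded by a constant, then $\Delta_n(s)\asymp s^2/n$, and (a) supplies the set. It remains to treat small $s$ and large $ns$. Below, $K\geq2$ is a constant to be chosen, and $o(\cdot)$ refers to the limit $s\to0$, $ns\to\infty$ with $K$ fixed. Until $K$ is chosen, no other constant depends on it. Put
\[
\gamma=\min\{s,n^{-1/2}\},\qquad m=n\gamma^2\leq1,\qquad \epsilon^2=\gamma^2s,\qquad \alpha=\epsilon^2/20,\qquad \sigma=m^2\gamma s .
\]
Then $n\gamma\to\infty$, $\rho=ms\to0$, and $\sigma=\rho^2\gamma/s\leq\rho^2$.

Consider the four natural parameters $(\pm\epsilon,\alpha)$ and $(\pm\epsilon,\alpha-\gamma)$. Their means are $(\pm a_1,a_2)$ and $(\pm b_1,b_2)$, where $a=(a_1,a_2)$ and $b=(b_1,b_2)$ satisfy
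\[
a_1=q(a)\tanh\epsilon,\quad b_1=q(b)\tanh\epsilon,\quad 0<a_2\leq C\epsilon^2,\quad b_2=-\big(\tfrac34+o(1)\big)\gamma .
\]
For $w\in[\gamma s/400,\gamma s]$, let $j(t)=\alpha t+\log(1+we^{-\gamma t})$. Up to a constant, $\log\cosh(\epsilon t_1)+j(t_2)$ equals $g_W(t)$ for a prior $W$ on these four points. So $f_W$ equals, up to a constant,
\[
\phi(\mu)=F(\mu)+\chi_\mu(\mu_2),\qquad\text{where}\quad\chi_\mu(z)=\E_\mu\big[j(T_Z-n\mu_2+nz)\big].
\]
The function $\phi$ is even in $\mu_1$, and each $\chi_\mu$ is convex on $\reals$.

For $|\mu|\leq2Ks$, Taylor expansion of $\psi$ gives
\[
\E_\mu\big[e^{-\gamma(T_Z-n\mu_2)}\big]=\exp\big\{\tfrac38m+O(mK^2s^2)\big\},\qquad \E_\mu\big[e^{-2\gamma(T_Z-n\mu_2)}\big]\leq C.
\]
Put $\chi(z)=n\alpha z+w\exp(\frac38m-n\gamma z)$. Since $\log(1+y)=y+O(y^2)$ for $y\geq0$,
\begin{equation}\label{eq:chi}
\chi_\mu(z)=\chi(z)+O(wmK^2s^2+w^2)=\chi(z)+o(\sigma)\qquad(|\mu|\leq2Ks,\ |z|\leq\gamma).
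\end{equation}
The last step uses $s^2/m=\max\{1/n,s^2\}\to0$ and $\gamma s/m^2\leq\max\{(ns)^{-2},s^2\}\to0$. Also, \eqref{eq:swap} gives $F(a)-F(b)=O(\rho\gamma^2)=O(\sigma/(n\gamma))=o(\sigma)$. Hence, for some $z\in[b_2,a_2]$,
\[
\phi(b)-\phi(a)=\chi(b_2)-\chi(a_2)+o(\sigma)=n(a_2-b_2)\big(w\gamma e^{3m/8-n\gamma z}-\alpha\big)+o(\sigma).
\]
The last bracket is at most $-\alpha/2$ for $w=\gamma s/400$, and at least $\alpha$ for $w=\gamma s$. Moreover $n\gamma\alpha\geq\sigma/20$. By continuity we can therefore fix $w$ so that $\phi(a)=\phi(b)$. This is the first requirement in \eqref{eq:criterion}.

For this $w$ we have $\chi(a_2)=\chi(b_2)+o(\sigma)$, while $\chi''\asymp wn^2\gamma^2\asymp\sigma/\gamma^2$ on $[b_2,a_2]$. So on that interval $\chi\geq\chi(a_2)-C\sigma$, and the value at the midpoint is at least $c\sigma$ below the values at both endpoints. By \eqref{eq:chi}, the same is true of $\chi_\mu$. Convexity of $\chi_\mu$ now gives
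\[
\chi_\mu(z)\geq\chi_a(a_2)+c\sigma|z|/\gamma-C\sigma\qquad\text{for all } z\in\reals,\ |\mu|\leq2Ks .
\]
Take $z=\mu_2$, and bound $F$ by \eqref{eq:q} and \eqref{eq:F}. For $|\mu_1|\leq K\epsilon$ and $|\mu_2|\leq Ks$ we obtain
\[
\phi(\mu)-\phi(a)\geq\rho^2\Big(\frac{\mu_1^2}{4\epsilon^2}+c\,\frac{|\mu_2|}{s}-C\Big).
\]
Choose $K$ so large that this is positive on the boundary of the rectangle $(-K\epsilon,K\epsilon)\times(-Ks,Ks)$. Let $\Mc$ be this rectangle with the four support points of $W$ removed. Then the second requirement in \eqref{eq:criterion} holds. For the third, as $\mu_2\uparrow2$,
\[
\phi(0,\mu_2)\to j(2n)\leq\rho/10+w=\rho/10+o(\rho),
\]
whereas $\phi(a)\geq F(a)=\rho/8+o(\rho)$. Finally, $R\asymp s$ and $r^2\asymp\epsilon^2=\min\{s^3,s/n\}\asymp\Delta_n(R)$.
\end{proof}

\section{Growth Rate and CSC Theorem for Surrounding $\M_1$}\label{sec:csc}
For convex $\M_1$, the inequality of \citet{Csiszar84} can be read as $P_0(Y\in\M_1)\leq e^{-\grow_n}$, as GHB explain in their Section~2. For surrounding $\M_1$, their Theorem~4 ends in the bound
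\begin{equation}\label{eq:ghb}
P_0(Y\in\M_1)\leq\exp(\mmreg_n-n\underline D).
\end{equation}
Here $\M_1$ is partitioned into convex cells, and $\mmreg_n$ is the minimax regret relative to the maximum of the cells' GROW e-variables. We show that the absolute growth rate gives a sharper bound.

Divide $\reals^d$ into a grid of closed cubes of side $n^{-1/2}$. Below, $Q$ ranges over the cubes that meet $\bd$. Let $\mu_Q$ minimize $I$ on $Q\cap\bd$, and put
\[
\Gamma_n=\sum_Qe^{-nI(\mu_Q)} .
\]

\begin{theorem}\label{thm:csc}{\bf [Sharp CSC Theorem]}
Let $\M_1$ satisfy Condition SUR, let $n\geq1$, and let $\Ebd\subset\cH_1\subset\cP_1$. Then $G=\grow_n(\cH_1)$ satisfies
\begin{equation}\label{eq:rate}
|G+\log\Gamma_n|\leq C,
\end{equation}
and
\begin{equation}\label{eq:csc}
P_0(Y\in\M_1)\leq C\,\frac{e^{-G}}{\sqrt{1+n\underline D}}\leq C\,\frac{e^{-G}}{\sqrt{1+G}} .
\end{equation}
If $\Mc$ is convex, then also $P_0(Y\in\M_1)\geq c\,e^{-G}/\sqrt{1+G}$.
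\end{theorem}

To compare this with \eqref{eq:ghb}, note that $e^{-\mmreg_n}$ times the maximum of the cells' GROW e-variables is itself an e-variable. The e-variable of each cell has growth rate at least $n\underline D$ on that cell. Hence $G\geq n\underline D-\mmreg_n$ for every partition. Up to the constant, \eqref{eq:csc} therefore gains a factor of at least $\sqrt{1+n\underline D}$ over \eqref{eq:ghb}. For convex $\Mc$, only a constant factor is left to gain.

The probabilistic tools in the proof are classical. The square root for a single half-space is due to \citet{BR}, and coverings by half-spaces were used by \citet{Kourouklis}, among others. Precise approximations of multivariate deviation probabilities go back to \citet{BoRo} and \citet{ET}; see \citet{Osipov} for complements of convex sets. Estimating mutual information by counting cells is in the spirit of \citet{HO}. Our contribution is the two-sided link between the probability and the growth rate, uniformly in the set and the sample size.

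\begin{proof}
The constant e-variable and Proposition~\ref{prop:dual}(i), applied to a point prior, show that $0\leq G\leq n\underline D$. Put $\theta_Q=\theta(\mu_Q)$ and $\ell_Q(y)=n\theta_Q\cdot(y-\mu_Q)$. The likelihood ratio of $\bar P_{\mu_Q}$ to $P_0$ on $n$ outcomes is $\exp\{nI(\mu_Q)+\ell_Q(Y)\}$. Since we chose one point per cube, for each fixed $k>0$ we have
\begin{equation}\label{eq:gauss}
\sup_y\sum_Qe^{-kn|y-\mu_Q|^2}\leq C .
\end{equation}
Let $W$ give mass $w_Q=e^{-nI(\mu_Q)}/\Gamma_n$ to $\mu_Q$. Then $S_W=\Gamma_n^{-1}\sum_Qe^{\ell_Q(Y)}$.

\emph{A covering.} By \eqref{eq:basic}, there is a constant $C_0\geq1$ such that, for $\nu\in Q\cap\bd$,
\[
\ell_Q(\nu)=n\big(I(\nu)-I(\mu_Q)-D(\bar P_\nu\|\bar P_{\mu_Q})\big)\geq-C_0 .
\]
Since $\psi\geq0$, we also have $\ell_Q(0)\leq-n\underline D$. Suppose that $n\underline D\geq C_0$. As $\ell_Q$ is affine, it follows that $\ell_Q(\lambda\nu)\geq-C_0$ for all $\lambda\geq1$. Thus
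\begin{equation}\label{eq:cover}
\M_1\subset\bigcup_Q\{\ell_Q\geq-C_0\}\qquad\text{if } n\underline D\geq C_0 .
\end{equation}

\emph{Proof of \eqref{eq:rate}.} If $P$ has mean $\mu$, then $\E_P[\log S_W]\geq\max_Q\ell_Q(\mu)-\log\Gamma_n$. For $n\underline D\geq C_0$, the covering gives $G\geq-\log\Gamma_n-C_0$. For $n\underline D<C_0$ the same inequality holds, because then $\Gamma_n\geq e^{-C_0}$ and $G\geq0$.

For the other direction, draw $Q$ with probability $w_Q$ and then sample from $\bar P_{\mu_Q}$. The posterior probability of $Q$ is $\pi(Q\mid Y)=e^{\ell_Q(Y)}/(\Gamma_nS_W)$, and $\E[\ell_Q(Y)]=0$. By Proposition~\ref{prop:dual}(i),
\[
G\leq D_n(W)=-\log\Gamma_n+\E[-\log\pi(Q\mid Y)].
\]
The last expectation can only increase if we replace $\pi$ by another conditional distribution. Take the one proportional to $e^{-n|Y-\mu_Q|^2}$. By \eqref{eq:gauss}, the expectation is then at most $\E[n|Y-\mu_Q|^2]+C=\E[\tr V(\mu_Q)]+C$, which is bounded.

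\emph{Proof of \eqref{eq:csc}.} The claim is trivial if $n\underline D<C_0$, so assume the opposite. Under $\bar P_{\mu_Q}$, the variable $\ell_Q(Y)$ is a centred i.i.d.\ sum with variance at least $cn\underline D$. By the Berry-Esseen theorem, it falls in any given unit interval with probability at most $C/\sqrt{n\underline D}+C/\sqrt n$. This is $O(1/\sqrt{n\underline D})$, since $\underline D$ is bounded. Summing over unit intervals,
\[
P_0(\ell_Q(Y)\geq-C_0)=e^{-nI(\mu_Q)}\,\E_{\mu_Q}\big[e^{-\ell_Q(Y)}{\bf1}_{\ell_Q(Y)\geq-C_0}\big]\leq\frac{Ce^{-nI(\mu_Q)}}{\sqrt{n\underline D}} .
\]
Now sum over $Q$, and use \eqref{eq:cover} and \eqref{eq:rate}.

\emph{The lower bound.} Let $\Mc$ be convex. For each $Q$ there is a closed half-space $\mathtt H_Q\subset\M_1$ with $\mu_Q$ on its boundary. Put
\[
\mathtt A_Q=\mathtt H_Q\cap\{y:|y-\mu_Q|\leq n^{-1/2},\ |\ell_Q(y)|\leq L\}.
\]
This convex set is half of a set that is symmetric about $\mu_Q$. So its probability under $N(\mu_Q,V(\mu_Q)/n)$ is at least $c\min\{1,L/(\sqrt n|\theta_Q|)\}$.

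We use the multivariate Berry-Esseen theorem \citep{Bentkus}. It says that the normal approximation to a sum of $n$ i.i.d.\ centred vectors $\xi_i$ with identity covariance has error at most $C_d\,\E|\xi_1|^3/\sqrt n$ on every convex set. Here that error is at most $C/\sqrt n$. Since $|\theta_Q|\leq C$, we can fix $L\geq1$ and $n_0$ so that, for $n\geq n_0$, it is at most half the normal probability. Changing measure gives
\[
P_0(Y\in\mathtt A_Q)\geq c\,e^{-nI(\mu_Q)}\big(1+nI(\mu_Q)\big)^{-1/2}.
\]
Each point lies in at most $C$ of the sets $\mathtt A_Q$. With $J=\sum_Qw_Q\,nI(\mu_Q)$, Jensen's inequality therefore gives $P_0(Y\in\M_1)\geq c\,\Gamma_n(1+J)^{-1/2}$. By Jensen's inequality again, \eqref{eq:basic} and \eqref{eq:gauss},
\[
e^{J/2}\leq\Gamma_n^{-1}\sum_Qe^{-nI(\mu_Q)/2}\leq C/\Gamma_n .
\]
So $J\leq2G+C$ by \eqref{eq:rate}, and the claim follows for $n\geq n_0$.

For each $n<n_0$ it suffices that $P_0(Y\notin\B)>0$. Let $\mu$ maximize the first coordinate on $\B$. The first coordinate of $X$ exceeds $\mu_1$ with positive probability under $\bar P_\mu$, hence under $P_0$. The same is then true of $Y$.
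\end{proof}

\paragraph{KL Balls}
For a KL ball of fixed radius, GHB's Proposition~3 gives the growth rate up to a bounded term as $n\to\infty$. We can now identify the optimal e-variable exactly, and let the radius depend on $n$ in any way. Write $\mmred_n=\inf_{P'}\sup_{P\in\Ebd}D(P\|P')$ for the minimax redundancy of the boundary family.

\begin{corollary}\label{cor:ball}
There is an $n_0$, depending only on $P_0$ and $\B$, such that the following holds for every KL ball $\Mc=\{I<D\}\subset\B$ with $D>0$. For $n\geq n_0$,
\[
\grow_n(\cE_1)=nD-\mmred_n,
\]
and the GROW e-variable is the likelihood ratio of the minimax redundancy distribution to the null. For all $n\geq1$,
\[
\grow_n(\cE_1)=nD-\frac{d-1}2\log(1+nD)+O(1),\qquad P_0(Y\in\M_1)\asymp(1+nD)^{(d-2)/2}e^{-nD}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:basic}, $r\asymp R\asymp\sqrt D$, so \eqref{eq:ratio} holds for $n\geq n_0$. If $S$ is the likelihood ratio of $P'$ to the null, then $\E_P[\log S]=nD-D(P\|P')$ for all $P\in\Ebd$. The first claim thus follows from Theorem~\ref{thm:main}. Next, $\Mc$ is convex and lies between two concentric balls with radii of order $\sqrt D$. Radial projection of $\bd$ onto the sphere of radius $\sqrt D$ is therefore bi-Lipschitz, with uniform constants. So the number of cubes $Q$ is of order $(1+nD)^{(d-1)/2}$. Apply Theorem~\ref{thm:csc}.
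\end{proof}

The order of the probability in this special case is known from the theory of likelihood ratio tests \citep{Hoeffding,ET,Kallenberg}. The corollary shows that \eqref{eq:csc} recovers it, also in the regime of bounded $nD$ that GHB raise in their Section~6.

\section{Proof of Lemma~\ref{lem:ray}}\label{sec:proof}
For $d=1$, GHB use the variation diminishing property of exponential families \citep{BJM}, for which no suitable multivariate version is available. We use the convexity of $g=g_W$ together with a coupling. Throughout, $f=f_W$.

A linear change of coordinates alters $r$ and $R$ only by constant factors, so we assume $V(0)=\Id$. By \eqref{eq:basic}, we may also redefine $r$ and $R$, in this section, as the minimum and maximum of $|\theta(\mu)|$ on $\bd$. The hypothesis is then $r^2\geq A\Delta_n(R)$, where the constant $A$ can be taken as large as we wish. No other constant will depend on $A$. We view $W$ as a prior on $\theta$, supported on $r\leq|\theta|\leq R$.

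\subsection{A Coupling}
\begin{lemma}\label{lem:couple}
For all $\nu\in\B$ and $\mu\in\M$ there is a coupling of $X\sim\bar P_\nu$ and $X'\sim\bar P_\mu$ with
\[
\big|\E[X'-X\mid X]\big|\leq C|\mu-\nu|\,(1+|X|)^2 .
\]
\end{lemma}
\begin{proof}
Let $\delta_1$ be a small constant. If $|\mu-\nu|\geq\delta_1$, the independent coupling works, since $|\mu-X|\leq|\mu-\nu|+|\nu|+|X|$. If $\mu=\nu$, take $X'=X$.

Otherwise put $\alpha=\theta(\mu)-\theta(\nu)$ and $L=\bar p_\mu/\bar p_\nu$. Then $|\alpha|\asymp|\mu-\nu|$ and $\log L(x)=\alpha\cdot(x-\nu)-D(\bar P_\nu\|\bar P_\mu)$. Hence $|\log L(x)|\leq C|\alpha|(1+|x|)$ and
\[
|L(x)-1-\alpha\cdot(x-\nu)|\leq C|\alpha|^2(1+|x|)^2e^{C|\alpha||x|}.
\]
By compactness, $\E_\nu|\alpha\cdot(X-\nu)|\geq c|\alpha|$. So, if $\delta_1$ is small enough,
\[
\E_\nu[(L-1)_+]=\tfrac12\E_\nu|L-1|\geq c|\alpha|,\qquad\E_\nu[|X|(L-1)_+]\leq C|\alpha| .
\]
The distribution proportional to $(L-1)_+\,d\bar P_\nu$ therefore has a mean $\bar x$ with $|\bar x|\leq C$. Use the maximal coupling: with probability $(1-L(X))_+$ let $X'$ be a fresh draw from this distribution, and otherwise let $X'=X$. Then $\E[X'-X\mid X]=(1-L(X))_+(\bar x-X)$, and $(1-L)_+\leq|\log L|$.
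\end{proof}

Let $\nu\in\B$ and $\mu=(1+\tau)\nu\in\M$, with $\tau>0$. For the coupling above, put $h(x)=\tau^{-1}\E[X'-X\mid X=x]$. Whatever the value of $\tau$,
\begin{equation}\label{eq:h}
\E_\nu[h(X)]=\nu,\qquad|h(x)|\leq C|\nu|(1+|x|)^2 .
\end{equation}
Take $n$ independent copies of the coupling, and let $H=\sum_ih(X_i)$. Jensen's inequality, conditionally on $X_1,\dots,X_n$, gives
\begin{equation}\label{eq:jensen}
f((1+\tau)\nu)\geq\E_\nu[g(T+\tau H)].
\end{equation}

\subsection{The Case $nr^2\geq AR$}
Let $\nu\in\bd$. By convexity, $g(T+\tau H)+\tau g(T-H)\geq(1+\tau)g(T)$. So \eqref{eq:jensen} gives
\[
f((1+\tau)\nu)\geq(1+\tau)f(\nu)-\tau\,\E_\nu[g(T-H)].
\]
Since $f(\nu)\geq0$, it suffices to show that
\begin{equation}\label{eq:negative}
\E_\nu[g(T-H)]<0 .
\end{equation}
The Gaussian location family explains why this should hold. There one can take $X'=X+\tau\nu$. Then $T-H$ has the null law of $T$, and the left side is at most $\log\E_0[S_W]=0$ without any condition. In general, $T-H$ is still a centred i.i.d.\ sum, and we must control the effect of its different law. Let $R_0$ be a small constant, fixed below.

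\paragraph{Large $R$.} Suppose $R\geq R_0$. On the support of $W$ we have $\psi(\theta)\geq c|\theta|^2$, so $g(t)\leq C|t|^2/n-cnr^2$. By \eqref{eq:h}, $\E_\nu|T-H|^2\leq Cn$. Thus $\E_\nu[g(T-H)]\leq C-cAR_0$, which is negative for large $A$.

\paragraph{Small $R$.} Suppose $R<R_0$. We first truncate $h$ without changing its mean:
\[
\tilde h(x)=h(x){\bf1}_{|x|^2\leq1/R}+\E_\nu\big[h(X){\bf1}_{|X|^2>1/R}\big].
\]
By \eqref{eq:h} and Markov's inequality, $|\tilde h|\leq C$, $\E_\nu|\tilde h|^2\leq CR^2$ and $\E_\nu|h-\tilde h|^2\leq CR^3$. Write $T-H=\eta+\eta'$, where $\eta=\sum_i(X_i-\tilde h(X_i))$. Both terms are centred i.i.d.\ sums, and $\E_\nu|\eta'|^2\leq CnR^3$.

Let $\Lambda$ be the cumulant generating function of $\zeta=X-\tilde h(X)$ under $\bar P_\nu$. The vector $\zeta$ has mean $0$ and covariance $\Id+O(R)$, and $\E_\nu[e^{c|\zeta|}]\leq C$. If $R_0$ is small, its exponential tilts by vectors $|\alpha|\leq2R$ thus have bounded fourth moments. In particular, the third derivatives of $\Lambda$ are bounded on that ball. So there is a constant $C_1\geq1$ with
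\begin{equation}\label{eq:hess}
\|\nabla^2\Lambda(\alpha)-\Id\|\leq C_1R,\qquad\|\nabla^2\psi(\alpha)-\Id\|\leq C_1R\qquad(|\alpha|\leq2R).
\end{equation}
Put $\beta=8C_1R$, and take $R_0$ so small that $\beta\leq1/4$. We claim that, for $|\theta|\leq R$,
\begin{equation}\label{eq:damped}
\log\E_\nu\Big[\exp\Big\{\theta\cdot\eta-\frac{\beta|\eta|^2}{2n}-n\psi(\theta)\Big\}\Big]\leq-\frac{\beta n|\theta|^2}4-\frac{\beta d}2+C\beta^2 .
\end{equation}

The map $\alpha\mapsto\theta-\beta\nabla\Lambda(\alpha)$ is a contraction of the ball $|\alpha|\leq2R$ into itself. Let $\alpha$ be its fixed point and put $m=\nabla\Lambda(\alpha)$, so that $\theta=\alpha+\beta m$. Then
\[
\theta\cdot\eta-\frac{\beta|\eta|^2}{2n}=\alpha\cdot\eta+\frac{\beta n|m|^2}2-\beta N,\qquad N:=\frac{|\eta-nm|^2}{2n}.
\]
Let $\E^\alpha$ denote expectation after tilting each summand of $\eta$ by $\alpha$. The left side of \eqref{eq:damped} equals
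\begin{equation}\label{eq:split}
n\big(\Lambda(\alpha)+\tfrac12\beta|m|^2-\psi(\theta)\big)+\log\E^\alpha[e^{-\beta N}].
\end{equation}
We have $\E^\alpha[N]=\frac12\tr\nabla^2\Lambda(\alpha)\geq d/2-C\beta$ and $\E^\alpha[N^2]\leq C$. Since $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, the last term of \eqref{eq:split} is at most $-\beta d/2+C\beta^2$.

For the first term, note that $\alpha$ is a stationary point, hence a minimizer, of the convex function $\alpha'\mapsto\Lambda(\alpha')+|\theta-\alpha'|^2/(2\beta)$. The minimum is $\Lambda(\alpha)+\beta|m|^2/2$. Comparing with $\alpha'=(1-\beta)\theta$ and using \eqref{eq:hess},
\[
\Lambda(\alpha)+\tfrac12\beta|m|^2-\psi(\theta)\leq\tfrac12|\theta|^2\big((1-\beta)^2+\beta-1+2C_1R\big)\leq-\tfrac14\beta|\theta|^2 .
\]
This proves \eqref{eq:damped}.

Finally, $\theta\cdot\eta'\leq\beta n|\theta|^2/8+2|\eta'|^2/(\beta n)$. Therefore
\[
g(\eta+\eta')\leq\frac{2|\eta'|^2}{\beta n}+\frac{\beta|\eta|^2}{2n}+\log\int\exp\Big\{\theta\cdot\eta-\frac{\beta|\eta|^2}{2n}-n\psi(\theta)+\frac{\beta n|\theta|^2}8\Big\}\,W(d\theta).
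\]
The first two terms together have expectation at most $\beta d/2+C\beta^2$. To the third we apply Jensen's inequality and \eqref{eq:damped}. The terms $\beta d/2$ cancel, and we are left with
\[
\E_\nu[g(T-H)]\leq C\beta^2-\beta nr^2/8\leq\beta R\,(8CC_1-A/8).
\]
For large $A$, this proves \eqref{eq:negative}.

\subsection{The Case $nr^2<AR$}
Now the minimum defining $\Delta_n(R)$ must be attained by its second term. With $\kappa=r^2/R^2\leq1$, this gives
\begin{equation}\label{eq:small}
nR^2\leq1,\qquad R+1/n\leq\kappa/A .
\end{equation}
In particular, $n$ is large and $R$ is small. Fix $\delta_0>0$ such that $\B$ contains the ball $|\mu|\leq\delta_0$, and put $\delta=\min\{\delta_0,2/(nR)\}$. For large $A$, every $\mu\in\bd$ satisfies $|\mu|\leq2R\leq\delta$. Also $n\delta\kappa\geq cA$. Let $\omega=\int|\theta|^2\,W(d\theta)\geq r^2$. We show that $f$ is strongly convex on the ball $|\mu|\leq\delta$, and then use the coupling outside that ball.

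\paragraph{The Hessian of $g$.} The matrix $\nabla^2g(t)$ is the posterior covariance of $\theta$ given $T=t$. The posteriors at $t$ and $t+x$ have a density ratio between $e^{-2R|x|}$ and $e^{2R|x|}$. A variance is a minimal mean squared deviation, so
\begin{equation}\label{eq:selfc}
e^{-2R|x|}\,\nabla^2g(t)\preceq\nabla^2g(t+x)\preceq e^{2R|x|}\,\nabla^2g(t).
\end{equation}
Comparisons of this type are familiar from self-concordant analysis \citep{Bach}. Put $\Sigma=\nabla^2g(0)$. Since $0\leq n\psi\leq C$ on the support of $W$, we have $\tr\Sigma\leq C\omega$.

Let $|\mu|\leq\delta$, and let $T_k=X_1+\dots+X_k$ with $k\leq n$. For every $v\in\{-1,1\}^d$ we have $\log\E_\mu[e^{2Rv\cdot T_k}]\leq Cn(R\delta+R^2)$, which is bounded. Summing over $v$ gives $\E_\mu[e^{2R|T_k|}]\leq C$, and then Jensen's inequality gives $\E_\mu[e^{-2R|T_k|}]\geq c$. By \eqref{eq:selfc},
\begin{equation}\label{eq:avg}
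c\,\Sigma\preceq\E_\mu[\nabla^2g(T_k)]\preceq C\,\Sigma .
\end{equation}

\paragraph{The derivatives of $f$.} Let $u$ be a unit vector, and let $\partial_u$ denote differentiation in $\mu$ in direction $u$. For $j=1,2$, put $s_j=(\partial_u^j\bar p_\mu)/\bar p_\mu$. Then $|s_j(x)|\leq C(1+|x|)^j$. Differentiating the identities $\E_\mu[1]=1$ and $\E_\mu[X]=\mu$ gives
\[
\E_\mu[s_1]=\E_\mu[s_2]=0,\qquad\E_\mu[s_1X]=u,\qquad\E_\mu[s_2X]=0 .
\]
By symmetry of the observations,
\begin{align*}
\partial_uf(\mu)&=n\,\E_\mu[g(T)s_1(X_n)],\\
\partial_u^2f(\mu)&=n(n-1)\,\E_\mu[g(T)s_1(X_{n-1})s_1(X_n)]+n\,\E_\mu[g(T)s_2(X_n)].
\end{align*}
Expand $g(T)$ to first order around $T_{n-1}$. By \eqref{eq:selfc}, the remainder is at most $|X_n|^2e^{2R|X_n|}\tr\nabla^2g(T_{n-1})$ in absolute value. With \eqref{eq:avg}, this gives $\E_\mu[g(T)s_2(X_n)]=O(\omega)$ and
\begin{equation}\label{eq:grad}
\nabla f(\mu)=n\,\E_\mu[\nabla g(T_{n-1})]+O(n\omega).
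\end{equation}
For the mixed term, write $t=T_{n-2}$, $x=X_{n-1}$ and $x'=X_n$. Since $s_1$ is centred, we may replace $g(T)$ by
\[
g(t+x+x')-g(t+x)-g(t+x')+g(t).
\]
By \eqref{eq:selfc}, this differs from $x^\top\nabla^2g(t)\,x'$ by at most $|x||x'|(e^{2R(|x|+|x'|)}-1)\tr\nabla^2g(t)$. So the mixed expectation is $u^\top\E_\mu[\nabla^2g(T_{n-2})]u+O(R\omega)$. By \eqref{eq:small} and \eqref{eq:avg}, for all $|\mu|\leq\delta$,
\begin{equation}\label{eq:second}
c\,u^\top\Sigma u-C\kappa\omega/A\ \leq\ n^{-2}\,\partial_u^2f(\mu)\ \leq\ C\,u^\top\Sigma u+C\kappa\omega/A .
\end{equation}

\paragraph{The value at the null.} Let $v$ be the gradient of $\tr V(\mu)$ at $0$, and put $\varphi=|T|^2-nd-v\cdot T$. Then $\E_0[\varphi]=0$. For $|\mu|\leq2R\leq2n^{-1/2}$ and large $n$,
\[
\E_\mu[\varphi]=n^2|\mu|^2+O(n|\mu|^2)\geq\tfrac12n^2|\mu|^2,\qquad\E_\mu[\varphi^2]\leq Cn^2 .
\]
Integrate over $W$ and apply the Cauchy-Schwarz inequality:
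\[
c\,n^4\omega^2\leq\big(\E_0[\varphi(S_W-1)]\big)^2\leq2\,\E_0[\varphi^2(S_W+1)]\;\E_0\big[(\sqrt{S_W}-1)^2\big].
\]
The first expectation on the right is at most $Cn^2$. The second equals $\E_0[2-2\sqrt{S_W}]$, which is at most $\E_0[-\log S_W]$. Hence
\begin{equation}\label{eq:null}
f(0)\leq-c\,n^2\omega^2 .
\end{equation}

\paragraph{Strong convexity.} The line through $0$ in direction $u$ meets $\bd$ on both sides of $0$, within distance $2R$. At those points $f\geq0$. By \eqref{eq:null}, somewhere between them
\[
\partial_u^2f\geq c\,n^2\omega^2/R^2\geq c\,n^2\kappa\omega .
\]
For large $A$, the upper bound in \eqref{eq:second} now forces $u^\top\Sigma u\geq c\kappa\omega$. This holds for every $u$. The lower bound in \eqref{eq:second} then gives
\begin{equation}\label{eq:strong}
\nabla^2f(\mu)\succeq c\,n^2\kappa\omega\,\Id\qquad(|\mu|\leq\delta).
\end{equation}

\paragraph{Conclusion.} Let $\nu\in\bd$ and put $\nu'=\delta\nu/|\nu|$. Since $f(0)<0\leq f(\nu)$, convexity shows that $f$ increases strictly along the segment from $\nu$ to $\nu'$. In particular $f(\nu')>f(0)$, so \eqref{eq:strong} gives $\nu'\cdot\nabla f(\nu')\geq c\,n^2\kappa\omega\delta^2$.

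It remains to treat $\mu=(1+\tau)\nu'\in\M$ with $\tau>0$. Apply \eqref{eq:jensen} at $\nu'$, and bound $g$ below by its tangent plane at $T$:
\[
\frac{f(\mu)-f(\nu')}{\tau}\geq n\,\E_{\nu'}[h(X_n)\cdot\nabla g(T)].
\]
By \eqref{eq:selfc}, $|\nabla g(T)-\nabla g(T_{n-1})|\leq|X_n|e^{2R|X_n|}\tr\nabla^2g(T_{n-1})$. Using \eqref{eq:h}, \eqref{eq:avg} and then \eqref{eq:grad}, the right side equals
\[
n\,\nu'\cdot\E_{\nu'}[\nabla g(T_{n-1})]+O(n\delta\omega)=\nu'\cdot\nabla f(\nu')+O(n\delta\omega)\geq n\delta\omega\,(c\,n\delta\kappa-C).
\]
This is positive for large $A$, because $n\delta\kappa\geq cA$. Hence $f(\mu)>f(\nu')\geq f(\nu)$, and Lemma~\ref{lem:ray} is proved. \qed

\section{Discussion and Future Work}\label{sec:discuss}
The boundary principle of GHB extends to every dimension, but not unconditionally. Our counterexamples show what goes wrong. A mixture over opposite directions is rewarded for the spread of the data as well as for their mean. A distant alternative with little variance in those directions can then be harder to detect than any boundary point. Condition \eqref{eq:threshold} rules this out. The threshold for $r^2$ has three regimes: it is of order $R^2/n$ for $R\leq1/n$, of order $R^3$ for $1/n\leq R\leq n^{-1/2}$, and of order $R/n$ beyond.

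The threshold is optimal for the class of all exponential families and all surrounding sets. Particular families may need less: one-dimensional and Gaussian location families need no condition at all, and we do not know which other families share this property. The sets that we construct for $R\gg1/n$ in Theorem~\ref{thm:fail}(b) are not star-shaped. For convex $\Mc$, part (a) shows optimality only when $R=O(1/n)$ or $R\asymp1$.

We have not tracked how the constants depend on the dimension or on $\B$. The prior $W^*$ is characterized as the solution of a convex problem on the boundary, and we give no closed form for it. Finally, all our results concern a fixed sample size, so they do not address GHB's question about anytime-valid bounds.

\end{document}
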